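\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\Call}{\mathfrak{C}_{\mathrm{all}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Size Control and Oracle Power of Autocorrelation Robust Tests:\\
A Four-Sevenths Law}
\author{Claude}
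\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for a test on regression coefficients that keeps its level under all
stationary Gaussian errors, and whose power under AR($p$) errors tends to one
whenever that of the GLS test with known covariance matrix does. Such a test
exists for almost every $n\times k$ design matrix if and only if
$n-k>\lfloor 3p/2\rfloor+\lfloor (p+2)/4\rfloor$. In that case one can use the
supremum of all GLS $F$-statistics with AR($p$) weights.
\end{abstract}

\section{Introduction}

The usual autocorrelation robust tests \citep{NW87,A91,KV05} rest on
large-sample arguments. \citet{PP16} showed that at a fixed sample size they
typically have size one or infimal power zero, already for autoregressive
errors of order one. They found the same defect in tests based on feasible
generalized least squares (GLS). \citet{PP18} then proved that the size problem
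can be repaired: for almost every design matrix, a large enough critical value
makes the usual tests valid under \emph{all} stationary Gaussian errors.
\citet{PP19} showed that the conditions for this repair are often necessary,
and studied the power of the repaired tests.

The repair does not solve the power problem. Section 3.3 of \citet{PP18} notes
that power tends to one at distant alternatives if the covariance matrix has a
nonsingular limit, and it leaves out covariance matrices that degenerate. Yet
these make the data most informative. An oracle who knows a nearly singular
covariance matrix detects tiny violations of the null hypothesis, while the
repaired tests can have power close to zero against the same alternatives
(Remark \ref{rem:ols}).

Is this loss forced by the requirement of size control? Call a test
\emph{oracle consistent} for AR($p$) errors if, at the given sample size, its
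power tends to one along every sequence of alternatives with stationary AR($p$)
errors along which the power of the oracle's GLS test tends to one. We determine
when such a test can be valid under all stationary Gaussian errors. With $n$
observations and $k$ regressors, the answer depends on
\begin{equation}\label{eq:thresholds}
d_*(p)=\lfloor 3p/2\rfloor\qquad\text{and}\qquad
d^*(p)=\lfloor 3p/2\rfloor+\lfloor (p+2)/4\rfloor .
\end{equation}
\begin{enumerate}
\item If $n-k>d^*(p)$, then for almost every design there are oracle consistent
tests of arbitrarily small size. One may reject for large values of the
supremum of the GLS $F$-statistics over all AR($p$) weighting matrices.
\item If $d_*(p)<n-k\le d^*(p)$, this remains true on a nonempty open set of
designs. On another nonempty open set, every oracle consistent test has size one.
\item If $n-k\le d_*(p)$, then for almost every design every oracle consistent
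test has size one.
\end{enumerate}
Thus generic size control is compatible with oracle consistency up to an order
of about $\frac47(n-k)$, and no further. The negative statements cover all
tests, including randomized and non-invariant ones. The positive statements
allow a moving average part of any fixed order, even one exceeding $n$. They
also provide a single critical value that is valid for all feasible GLS tests,
however the ARMA parameters are estimated. For such tests, Section 3.4D of
\citet{PP18} offers only high-level conditions.

The constants arise as follows. Near the boundary of the stationarity region,
an AR($p$) process can resemble a sum of $p/2$ random cycles. A cycle has an
amplitude, a phase and a frequency, which accounts for $3p/2$. Now take
\emph{two} large cycles with frequencies close to $\omega$. Small changes in
their six parameters absorb any signal
$\re((\xi_0+\xi_1t+\xi_2t^2)e^{\iota\omega t})$. Unlike the three directions
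absorbed by a single cycle, this six-dimensional space does not depend on the
random phases. It can therefore be aligned with the design in advance, and
$\omega$ is a seventh parameter available for that purpose. So four
autoregressive roots cost seven degrees of freedom. The main work is to prove
that no other way of degenerating costs more.

The closest earlier positive results are Theorems 3.7 and 3.8 of \citet{PP16}.
They obtain size control together with good power by adding two artificial
regressors, assuming that the errors are exactly AR(1). That device removes the
two directions on which AR(1) errors can concentrate. For $p\ge2$ the
corresponding directions span $\R^n$, so they cannot all be removed. Exact tests
in the AR(1) model go back to \citet{D90}. Maximizing a statistic over
specifications is a familiar idea \citep{D77,B13}, and the range of weighted
least squares estimates was studied by \citet{GL83}. The count of three
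parameters per cycle is classical, and related degeneracies govern the
existence of maximum likelihood estimators for short series \citep{D87}. Nearly
equal frequencies are also known to be the hard case in super-resolution
\citep{BGY21}. We know of no earlier result on size control of the supremum
statistic under all stationary errors, or on the threshold $d^*(p)$.

Our results concern existence. The critical value comes from a compactness
argument, and we give no numerical bound for it. In Case 2 we give sufficient
conditions for each outcome, but do not classify every design.

Section \ref{sec:frame} sets up the model. Section \ref{sec:main} states the
main results, and Section \ref{sec:given} gives the conditions on a given design
from which they follow. All proofs not given in the text are in Appendices
\ref{app:pos}--\ref{app:main}.

\section{Framework}\label{sec:frame}

Let $\mathbf Y=X\beta+\mathbf U$, where $X$ is a nonrandom $n\times k$ matrix of
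rank $k$, $1\le k<n$, and $\mathbf U\sim N(0,\Sigma)$. We write $P_{\mu,\Sigma}$
for the law $N(\mu,\Sigma)$ and $E_{\mu,\Sigma}$ for its expectation. The null
hypothesis is $R\beta=r$, where $R$ is $q\times k$ of rank $q\ge1$. Put
\[
\fM=\spn(X),\qquad \fM_0=\{X\beta:R\beta=r\},\qquad
\fM_0^{lin}=\{X\beta:R\beta=0\}.
\]
To allow for an intercept or a polynomial trend that is not under test, we write
$X=(F,\tilde X)$ and $R=(0,\tilde R)$. Here $F$ has the $k_F$ columns
$(1^j,\ldots,n^j)'$, $0\le j<k_F$, and $\tilde X$ and $\tilde R$ have
$\tilde k=k-k_F\ge1$ columns. The choice $k_F=0$ leaves $X$ and $R$
unrestricted. Applied to designs, ``almost every'' and ``open'' refer to
$\tilde X\in\R^{n\times\tilde k}$, with $F$, $R$ and $r$ fixed.

We absorb the scale parameter into $\Sigma$. Let $\Call$ be the set of symmetric
positive definite $n\times n$ Toeplitz matrices. This is the covariance model
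that \citet{PP18} associate with the class $\mathfrak F_{\mathrm{all}}$ of all
spectral densities. For integers $p,p'\ge0$, let $\fC_{p,p'}\subseteq\Call$
consist of the matrices generated by the ARMA spectral densities
\begin{equation}\label{eq:arma}
(2\pi)^{-1}|\vartheta(e^{\iota\omega})|^2/|a(e^{\iota\omega})|^2 .
\end{equation}
Here $\iota^2=-1$, $a$ is a real monic polynomial of degree $p$ with all zeros in
the open unit disc, and $\vartheta\ne0$ is any real polynomial of degree at most
$p'$. The zeros of $a$ may come arbitrarily close to the unit circle and to each
other. The AR($p$) model is $\fC_p=\fC_{p,0}$, and it increases with $p$.

A \emph{test} is a Borel function $\varphi:\R^n\to[0,1]$. Its \emph{size over
$\fC$} is the supremum of $E_{\mu_0,\Sigma}\varphi$ over $\mu_0\in\fM_0$ and
$\Sigma\in\fC$. Let $\dist_\Sigma$ be the distance induced by
$\|y\|_\Sigma^2=y'\Sigma^{-1}y$; without a subscript, norms and distances are
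Euclidean. The GLS $F$-statistic with weighting matrix $\Sigma$ is
\[
T_\Sigma(y)=\frac{n-k}{q}\,
\frac{\dist_\Sigma^2(y,\fM_0)-\dist_\Sigma^2(y,\fM)}{\dist_\Sigma^2(y,\fM)},
\]
with $T_\Sigma=0$ on $\fM$. Under $P_{\mu,\Sigma}$ it has the noncentral
$F$-distribution $\mathcal F_{q,n-k}(\dist_\Sigma^2(\mu,\fM_0))$. Hence the
oracle's power tends to one exactly when $\dist_\Sigma(\mu,\fM_0)\to\infty$.

\begin{definition}
A test $\varphi$ is \emph{oracle consistent over $\fC$} if
\[
\lim_{t\to\infty}\ \inf\{E_{\mu,\Sigma}\varphi:\ \mu\in\fM,\ \Sigma\in\fC,\
\dist_\Sigma(\mu,\fM_0)\ge t\}=1 .
\]
\end{definition}

The sample size is fixed here and throughout. We write $\Sigma_1\preceq\Sigma_2$
if $\Sigma_2-\Sigma_1$ is nonnegative definite. A complex random variable is
called standard normal if its real and imaginary parts are independent $N(0,1)$.

\section{Size control of oracle consistent tests: Main results}\label{sec:main}

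Our positive results concern the statistic
\[
T^*_{p,p'}(y)=\sup_{\Sigma\in\fC_{p,p'}}T_\Sigma(y)\in[0,\infty].
\]
It is lower semicontinuous off $\fM$, and hence Borel measurable.

\subsection{Results on generic size control}

\begin{definition}
A design $X$ of rank $k$ is \emph{$p$-good} if for every $p'\ge0$ and every
$\alpha\in(0,1)$ there is a real number $C(\alpha)$ with
\begin{equation}\label{eq:control}
\sup_{\mu_0\in\fM_0}\ \sup_{\Sigma\in\Call}
P_{\mu_0,\Sigma}\big(T^*_{p,p'}>C(\alpha)\big)\le\alpha .
\end{equation}
It is \emph{$p$-bad} if every test that is oracle consistent over $\fC_p$ has
size one over $\Call$.
\end{definition}

The two properties exclude each other, by Part 2 of Corollary \ref{cor} below.
Recall $d_*(p)$ and $d^*(p)$ from \eqref{eq:thresholds}.

\begin{theorem}\label{thm:main}
Let $p\ge0$.
\begin{enumerate}
\item If $n-k>d^*(p)$, almost every design is $p$-good.
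\item If $d_*(p)<n-k\le d^*(p)$, the $p$-good designs and the $p$-bad designs
each contain a nonempty open set.
\item If $n-k\le d_*(p)$, almost every design is $p$-bad.
\end{enumerate}
\end{theorem}

Part 3 with $p=n-1$ shows that, for almost every design, no test of size less
than one is oracle consistent over all of $\Call$.

One might suspect that the constant $7/4$ is caused by demanding validity under
all stationary errors. The next result shows that it is not.

\begin{theorem}\label{thm:ar}
Consider the property that every test which is oracle consistent over $\fC_p$
has size one over $\fC_p$ itself. If $n-k\le d_*(p)$, almost every design has
this property. If $d_*(p)<n-k<d_*(p)+\lfloor p/4\rfloor$, it holds on a nonempty
open set of designs.
\end{theorem}

So requiring validity only under AR($p$) errors saves at most two observations
in Part 1 of Theorem \ref{thm:main}.

\begin{example}
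The regressions in Section 4.2 of \citet{PP18} have $n=100$, $k=3$ and $k_F=2$.
For these dimensions, Part 1 of Theorem \ref{thm:main} covers $p\le55$, Part 2
covers $56\le p\le64$, and Part 3 covers $p\ge65$.
\end{example}

\subsection{Feasible GLS, power, and confidence sets}

For $\mu_0\in\fM_0$, the value $T_\Sigma(\mu_0+u)$ depends neither on $\mu_0$ nor
on $r$. Hence $C(\alpha)$ does not depend on $r$. The following corollary is then
immediate from $T_\Sigma\le T^*_{p,p'}$.

\begin{corollary}\label{cor}
Let $X$ be $p$-good, and let $C(\alpha)$ satisfy \eqref{eq:control}.
\begin{enumerate}
\item For every measurable $\hat\Sigma:\R^n\to\fC_{p,p'}$, the feasible GLS test
that rejects if $T_{\hat\Sigma(y)}(y)>C(\alpha)$ has size at most $\alpha$ over
$\Call$.
\item For all $\mu\in\fM$ and $\Sigma\in\fC_{p,p'}$,
\[
P_{\mu,\Sigma}\big(T^*_{p,p'}>C(\alpha)\big)\ge
\Pr\big(\mathcal F_{q,n-k}(\dist_\Sigma^2(\mu,\fM_0))>C(\alpha)\big).
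\]
In particular, this test is oracle consistent over $\fC_{p,p'}$, and its infimal
power over that model is positive.
\item The values $r$ with $T^*_{p,p'}\le C(\alpha)$ form a convex, possibly
empty, confidence set for $R\beta$ with coverage at least $1-\alpha$ over
$\Call$. For every $y\notin\fM$ and every $\Sigma\in\fC_{p,p'}$, it lies inside
the level $1-\alpha$ GLS confidence ellipsoid for $\Sigma$, enlarged about its
center by a factor that depends neither on $y$ nor on $\Sigma$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:ols}
\emph{(The usual tests)} Let $e_-=(-1,1,\ldots,(-1)^n)'\notin\fM$. Let $T$ be a
statistic that is continuous at the points $\mu_0+\lambda e_-$, $\lambda\ne0$,
and has a common value $T_0$ there. For generic designs this covers the
statistics $T_w$ and $T_{E,\mathsf W}$ of \citet{PP18}. We apply the
concentration argument of \citet{PP16} to $\Sigma=(\rho^{|i-j|})$ with
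$\rho\to-1$. A critical value below $T_0$ gives size one. For a critical value
above $T_0$, take $\mu=\mu_0+(1-\rho^2)^{1/4}x$ with
$x\in\fM\setminus\fM_0^{lin}$. Then $P_{\mu,\Sigma}\to P_{\mu_0,e_-e_-'}$ weakly,
so the power tends to zero, although $\dist_\Sigma(\mu,\fM_0)\to\infty$.
\end{remark}

\begin{remark}
(i) For a $p$-good design, any test can be made oracle consistent at an
arbitrarily small cost in size, and without losing power anywhere. One rejects
in addition when $T^*_{p,p'}>C(\varepsilon)$. This way of combining tests is the
power enhancement idea of \citet{FLY15}, used at a fixed sample size by
\citet{P18}.

(ii) The bound \eqref{eq:control} extends to elliptically symmetric errors with
no atom at zero, by the invariance argument in Appendix E.1 of \citet{PP18}.
\end{remark}

\section{Size control of oracle consistent tests: Results for a given design}
\label{sec:given}

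A polynomial of \emph{formal degree} $d$ is an expression
$c(z)=\sum_{j=0}^dc_jz^j\ne0$ with complex coefficients. Vanishing leading
coefficients are counted as zeros at $\infty$. For $d<n$, define the
$(n-d)\times n$ matrix $D_n(c)$ and its kernel by
\[
(D_n(c)y)_t=\sum_{j=0}^dc_jy_{t+j},\qquad S_n(c)=\{y\in\C^n:D_n(c)y=0\}.
\]
Unless stated otherwise, the formal degree is the ordinary degree. Note that
$\spn(F)=\R^n\cap S_n((z-1)^{k_F})$.

\subsection{A sufficient condition for size control}\label{sec:pos}

Let $\mathcal B_p$ be the set of real monic polynomials of degree $p$ with all
zeros on the unit circle. Pairing conjugate zeros shows that each
$b\in\mathcal B_p$ has the form
\begin{equation}\label{eq:b}
b(z)=b_0(z)\,z^mB(z+1/z),\qquad b_0\in\{1,\ z-1,\ z+1,\ z^2-1\},\qquad
\deg b_0+2m=p,
\end{equation}
where $B$ is monic of degree $m$.

\begin{definition}
Let $\mathcal P_p$ be the set of polynomials
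\begin{equation}\label{eq:c}
c(z)=b_0(z)\,z^mB(z+1/z)\prod_{j=0}^s(z-\zeta_j)
\end{equation}
of formal degree $p+s+1$. Here $b_0$ and $m$ are as in \eqref{eq:b},
$0\le s\le m$, and $|\zeta_0|=\cdots=|\zeta_s|=1$. Furthermore, $B(w)$ is any
nonzero complex polynomial of degree at most $m$ that is divisible by
$\prod_{j=1}^s(w-\zeta_j-\bar\zeta_j)$.
\end{definition}

\begin{assumption}\label{ass}
We have $n-k>d_*(p)$, and the complex matrix $D_n((z-1)^{k_F}c)\tilde X$ has rank
$\tilde k$ for every $c\in\mathcal P_p$.
\end{assumption}

For $p=k_F=0$, this is the rank condition in Example 3.1 of \citet{PP18}.

\begin{theorem}\label{thm:good}
Under Assumption \ref{ass}, the design is $p$-good.
\end{theorem}

The theorem rests on the following inequality, which is uniform over all
stationary errors and all filters with unit roots.

\begin{proposition}\label{prop:key}
Let $k_F=0$ and let Assumption \ref{ass} hold. For every $\varepsilon>0$ there is
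a $\delta>0$ such that, for every $\Sigma\in\Call$,
\[
P_{0,\Sigma}\Big(\|D_n(b)(y-X\beta)\|\ge\delta\|\beta\|\ \text{ for all }
b\in\mathcal B_p\text{ and }\beta\in\R^k\Big)\ge1-\varepsilon .
\]
\end{proposition}

\begin{proposition}\label{prop:generic}
The set of $\tilde X$ satisfying Assumption \ref{ass} is open. It is nonempty if
$n-k>d_*(p)$, and its complement is a null set if $n-k>d^*(p)$.
\end{proposition}

\begin{remark}
The proofs of Theorem \ref{thm:good} and Proposition \ref{prop:generic} are
unchanged if $(z-1)^{k_F}$ is replaced by any real polynomial $\Delta$ of degree
$k_F$ with $\spn(F)=\R^n\cap S_n(\Delta)$. Thus Part 1 of Theorem \ref{thm:main}
also covers seasonal dummies and cyclical trends.
\end{remark}

\subsection{A sufficient condition for size one}\label{sec:neg}

In this subsection and in Appendices \ref{app:neg} and \ref{app:main}, put
$m=\lfloor p/2\rfloor$ and $l=\lfloor p/4\rfloor$. For $\omega\in\R$ and
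$\nu\in\R^m$, let
\[
\Delta_\omega(z)=z^2-2\cos(\omega)z+1,\qquad
a_\nu=(z+1)^{p-2m}\prod_{j=1}^m\Delta_{\nu_j}\in\mathcal B_p .
\]
Given distinct $\omega_0,\ldots,\omega_l\in(0,\pi)$, let $\nu^*\in\R^m$ be the
vector $(\omega_1,\omega_1,\ldots,\omega_l,\omega_l)$, followed by $\omega_0$ if
$m$ is odd. Define
\[
c^-=(z-1)^{k_F}a_{\nu^*}\prod_{j=1}^l\Delta_{\omega_j},\qquad
c^+=\begin{cases}(z-1)\,c^-&\text{if $m$ is even},\\
\Delta_{\omega_0}\,c^-&\text{if $m$ is odd}.\end{cases}
\]
Then $\deg c^-=k_F+p+2l$ and $\deg c^+=k_F+d_*(p)+1$.

\begin{theorem}\label{thm:bad}
Let $n-k>d_*(p)$. Suppose that, for some distinct
$\omega_0,\ldots,\omega_l\in(0,\pi)$, the matrix $D_n(a_{\nu^*})X$ has rank $k$
and $S_n(c^+)$ contains a vector $x\in\fM\setminus\fM_0^{lin}$. Then the design
is $p$-bad. If even $x\in S_n(c^-)$, then every test that is oracle consistent
over $\fC_p$ has size one over $\fC_p$.
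\end{theorem}

\begin{example}
The smallest instance of Part 2 of Theorem \ref{thm:main} is $p=2$, $n=5$,
$X=x\in\R^5$. Here $c^+=\Delta_{\omega_0}^2$. With $w=2\cos\omega_0$, the
condition $x\in S_5(c^+)$ reads
\[
x_3w^2-2(x_2+x_4)w+x_1+2x_3+x_5=0 .
\]
For $x=(0,1,0,0,0)'$ this equation has the simple root $w=0$, and
$D_5(z^2+1)x\ne0$. Hence all designs near this one are $2$-bad.
\end{example}

\appendix

\section{Appendix: Proofs for Section \ref{sec:pos}}\label{app:pos}

Let $v_n(z)=(1,z,\ldots,z^{n-1})'$. We use the following standard facts.
\begin{itemize}
\item[(F1)] Let $c$ have formal degree $d<n$. The rows of $D_n(c)$ form a basis
for the multiples of $c$ of formal degree $n-1$, so $\dim S_n(c)=d$. Moreover,
$D_n(\tilde cc)=D_{n-d}(\tilde c)D_n(c)$ and $D_n(c)v_n(z)=c(z)v_{n-d}(z)$.
\item[(F2)] (Hermite interpolation) For any $z_1,\ldots,z_d\in\C$, the divided
differences $v_n[z_1],\ldots,v_n[z_1,\ldots,z_d]$ are continuous in the nodes and
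span a space of dimension $\min(n,d)$. The same space is spanned by the
derivatives of $v_n$ at each node, of all orders below the multiplicity of that
node. For $d<n$ it equals $S_n(\prod_j(z-z_j))$.
\item[(F3)] (Chevalley) A projection of a constructible subset of complex affine
space is constructible \citep[Theorem 3.16]{H92}. A constructible subset of
$\C^d$ either lies in the zero set of a nonzero polynomial or is dense in the
Euclidean topology.
\item[(F4)] The union of a semialgebraic family of sets of dimension at most
$d_1$, indexed by a set of dimension at most $d_2$, has dimension at most
$d_1+d_2$ \citep[Sections 2.8 and 9.3]{BCR98}. The same holds for constructible
families and complex dimension.
\end{itemize}

\noindent\textbf{Proof of Proposition \ref{prop:key}:}

\textbf{Step 1: Reduction to finitely many cycles.} Fix $b_0$ and $m$ as in
\eqref{eq:b}. Let $\mathcal A$ be the space of complex polynomials of degree at
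most $m$, with the Euclidean norm on coefficients. Put $N=n-p$, so that
$N\ge m+2$ by Assumption \ref{ass}. For $y\in\C^n$, define the linear map
\[
H(y):\mathcal A\to\C^N,\qquad H(y)B=D_n\big(b_0(z)z^mB(z+1/z)\big)y ,
\]
where the polynomial has formal degree $p$.

Suppose the proposition is false. There are finitely many choices of $b_0$, and a
monic $B$ has norm at least one. So there are $b_0$, $\varepsilon>0$ and
$\Sigma_i\in\Call$, $i\ge1$, such that the open sets
\[
O_i=\{y\in\R^n:\ \|H(y-X\beta)B\|<\|\beta\|/i\ \text{ for some }\beta\in\R^k
\text{ and }B\in\mathcal A\text{ with }\|B\|=1\}
\]
satisfy $P_{0,\Sigma_i}(O_i)>\varepsilon$. By the spectral representation and
Carath\'eodory's theorem on convex hulls,
\[
\Sigma_i=\sum_{j=1}^n\tau_{ij}^2\,\big[\cos((t-t')\omega_{ij})\big]_{t,t'=1}^n,
\qquad\omega_{ij}\in[0,\pi].
\]
The law $P_{0,\Sigma}$ is continuous in total variation at positive definite
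$\Sigma$. After a small perturbation we may therefore assume that all
$\tau_{ij}>0$ and that $\omega_{i1},\ldots,\omega_{in}$ are distinct points of
$(0,\pi)$.

Put $z_{ij}=e^{\iota\omega_{ij}}$ and $z_{i,n+j}=\bar z_{ij}$ for $j\le n$, and
$w_{ij}=z_{ij}+\bar z_{ij}$ for $j\le2n$. Choose $\kappa_{ij}$ of modulus one with
$\kappa_{ij}b_0(z_{ij})z_{ij}^m>0$. If $g\in\C^n$ is standard normal, then
\[
u_i(g)=\sum_{j=1}^n\tau_{ij}\re\big(\kappa_{ij}g_jv_n(z_{ij})\big)
\]
has law $P_{0,\Sigma_i}$. By (F1), $H(u_i(g))=H_i(g,\bar g)$, where
\[
H_i(\gamma)B=\sum_{j=1}^{2n}\gamma_j\rho_{ij}B(w_{ij})\,v_N(z_{ij}),\qquad
\gamma\in\C^{2n},
\]
with constants $\rho_{ij}>0$.

\textbf{Step 2: Exterior powers.} The singular values of $H_i$ may be of many
different orders of magnitude. We keep track of them by normalizing each exterior
power separately, as in the theory of complete collineations \citep{T99}. For
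$0\le s\le m+1$, the Cauchy--Binet formula gives
\[
\Lambda^sH_i(\gamma)=\sum_{J\subseteq\{1,\ldots,2n\},\ |J|=s}\gamma^JA_{i,J},
\qquad\gamma^J=\prod_{j\in J}\gamma_j ,
\]
where $A_{i,J}:\Lambda^s\mathcal A\to\Lambda^s\C^N$ is defined by
\[
A_{i,J}(B_1\wedge\cdots\wedge B_s)=\Big(\prod_{j\in J}\rho_{ij}\Big)
\det[B_t(w_{ij})]_{t\le s,\,j\in J}\ \bigwedge_{j\in J}v_N(z_{ij}).
\]
For $s=0$ this is the identity on $\C$. The number
$K_{i,s}=\max_{|J|=s}\|A_{i,J}\|$ is positive, as $J=\{1,\ldots,s\}$ shows. Pass
to a subsequence along which $z_{ij}\to z_j$ and $A_{i,J}/K_{i,|J|}\to A_J$ for
all $j$ and $J$. Then, for every $\gamma$,
\[
K_{i,s}^{-1}\Lambda^sH_i(\gamma)\to P_s(\gamma):=\sum_{|J|=s}\gamma^JA_J ,
\]
and for each $s$ at least one $A_J$ in this sum is nonzero.

Let $\chi_J(z)=\prod_{j\in J}(z-z_j)$ and
$Q_J(w)=\prod_{j\in J}(w-z_j-\bar z_j)$. The map $A_{i,J}$ is a scalar multiple of
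the map obtained by replacing the values of $B_t$ and of $v_N$ with their
successive divided differences. By (F2), the latter map has a nonzero limit.
Hence, if $A_J\ne0$, then $A_J(\xi)=f_J(\xi)\,e_J$. Here $e_J$ is the wedge
product of a basis of $S_N(\chi_J)$, and $f_J$ is the wedge product of $|J|$
independent functionals whose common kernel consists of the multiples of $Q_J$.
In particular, for $h\in\C^N$ and $B\in\mathcal A$,
\begin{equation}\label{eq:wedge}
h\wedge e_J=0\iff h\in S_N(\chi_J),\qquad\quad
f_J(B\wedge\cdot\,)=0\iff Q_J\text{ divides }B\quad(J\ne\emptyset).
\end{equation}

\textbf{Step 3: A closed algebraic condition.} Let $\mathcal Y$ be the set of
tuples $(L_0,\ldots,L_{m+1})$ of linear maps
$L_s:\Lambda^s\mathcal A\to\Lambda^s\C^N$ for which there are nonzero
$B\in\mathcal A$, $\beta\in\C^k$ and $(\lambda_0,\ldots,\lambda_{m+1})\in\C^{m+2}$
such that
\begin{equation}\label{eq:chain}
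\lambda_{s+1}L_{s+1}(B\wedge\xi)=\lambda_s\,(H(X\beta)B)\wedge L_s(\xi)\qquad
\text{for all }\xi\in\Lambda^s\mathcal A,\ 0\le s\le m .
\end{equation}
These equations are preserved when $(\beta,\lambda_s)$ is replaced by
$(t\beta,t^s\lambda_s)$, and they are homogeneous in $B$ and in $\lambda$. So all
three vectors can be given norm one, and $\mathcal Y$ is closed. By (F3) it is
constructible. It is also invariant under multiplying each $L_s$ by its own
nonzero scalar.

The set of $g$ with $u_i(g)\in O_i$ for infinitely many $i$ has probability at
least $\varepsilon$. Fix such a $g$, put $\gamma=(g,\bar g)$, and let $\beta_i$ and
$B_i$ be as in the definition of $O_i$. Put
\[
t_i=1/\|\beta_i\|,\qquad M_i=\max_st_i^sK_{i,s},\qquad
\lambda_{i,s}=t_i^sK_{i,s}/M_i .
\]
Along a further subsequence, $B_i\to B\ne0$, $t_i\beta_i\to\beta\ne0$ and
$(\lambda_{i,s})_s\to\lambda\ne0$. The definition of $O_i$ then gives
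$t_iH_i(\gamma)B_i\to H(X\beta)B$. By the definition of exterior powers,
\[
t_i^{s+1}\Lambda^{s+1}H_i(\gamma)(B_i\wedge\xi)
=(t_iH_i(\gamma)B_i)\wedge t_i^s\Lambda^sH_i(\gamma)(\xi).
\]
Dividing by $M_i$ and passing to the limit yields \eqref{eq:chain} with
$L_s=P_s(\gamma)$.

Thus the closed constructible set
$G=\{\gamma\in\C^{2n}:(P_s(\gamma))_s\in\mathcal Y\}$ contains $(g,\bar g)$ for all
$g$ in a set of positive measure. No nonzero polynomial on $\C^{2n}$ vanishes at
all these points. By (F3), $G$ is dense, and so $G=\C^{2n}$.

\textbf{Step 4: Isolating one term.} Take $\gamma_j=t^{2^j}$ and let $t\to\infty$.
Distinct sets $J$ give distinct powers $\gamma^J$ of $t$. So for each $s$ there is
a set $J_s$ with $P_s(\gamma)/\gamma^{J_s}\to A_{J_s}\ne0$. Since $\mathcal Y$ is
closed and scale invariant, \eqref{eq:chain} holds with $L_s=A_{J_s}$ for some
nonzero $B$, $\beta$ and $\lambda$.

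Put $h=H(X\beta)B$, and let $s$ be the smallest index with $\lambda_s\ne0$. Then
$Q_{J_s}$ divides $B$. This is trivial for $s=0$, and otherwise it follows from
\eqref{eq:wedge} and equation $s-1$ of \eqref{eq:chain}. Hence $s\le m$. Equation
$s$ of \eqref{eq:chain}, at a $\xi$ with $f_{J_s}(\xi)\ne0$, now shows that
$h\wedge e_{J_s}$ is a multiple of $e_{J_{s+1}}$.

If this multiple is zero, then $h\in S_N(\chi_{J_s})$. If it is not, then
$S_N(\chi_{J_{s+1}})=S_N(\chi_{J_s})+\C h$. In the latter case $\chi_{J_s}$ divides
$\chi_{J_{s+1}}$, by (F1) and $s+1<N$. In both cases
$h\in S_N((z-\zeta_0)\chi_{J_s})$ for some $\zeta_0$ on the unit circle. Therefore
\[
D_n(c)X\beta=0\qquad\text{for }c=b_0(z)\,z^mB(z+1/z)\,(z-\zeta_0)\chi_{J_s}(z).
\]
Since $Q_{J_s}$ divides $B$, we have $c\in\mathcal P_p$. This contradicts
Assumption \ref{ass}. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:good}:} Let
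$D=D_n((z-1)^{k_F})$. Then $\dist_\Sigma(y,\spn(F))=\|Dy\|_{D\Sigma D'}$. So
$T_\Sigma(y)$ is the GLS $F$-statistic for the data $Dy$, the design $D\tilde X$
and the weighting matrix $D\Sigma D'$. The map $\Sigma\mapsto D\Sigma D'$ sends
$\Call$ and $\fC_{p,p'}$ into the sets $\Call$ and $\fC_{p,p'+k_F}$ for sample size
$n-k_F$. The difference $n-k$ is unchanged, and $D\tilde X$ satisfies Assumption
\ref{ass} with $k_F=0$. We may therefore assume $k_F=0$.

Let $\Sigma\in\fC_{p,p'}$ be given by \eqref{eq:arma}. Since $T_\Sigma$ does not
depend on the scale of $\Sigma$, we take $\|\vartheta\|=1$. The moving average
covariance matrices with $\|\vartheta\|=1$ form a compact set of positive definite
matrices, and $|a|\le2^p$ on the unit circle. Hence $\Sigma\succeq K_1I_n$ for some
$K_1=K_1(n,p,p')>0$.

Move each zero $\lambda$ of $a$ to $\zeta=\lambda/|\lambda|$, with $\zeta=1$ if
$\lambda=0$. This defines a polynomial $b\in\mathcal B_p$. For $|z|=1$,
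\[
|z-\zeta|\le|z-\lambda|+1-|\lambda|\le2|z-\lambda| .
\]
So $|b\vartheta/a|^2\le K_2:=4^p(p'+1)$ on the unit circle, and
$D_n(b)\Sigma D_n(b)'\preceq K_2I_{n-p}$. Consequently, for all $y\in\R^n$,
\[
K_2^{-1}\|D_n(b)y\|^2\le\|y\|_\Sigma^2\le K_1^{-1}\|y\|^2 .
\]

Now let $u$ belong to the event of Proposition \ref{prop:key} with
$\varepsilon=\alpha$, and let $\check\beta$ minimize $\|u-X\beta\|_\Sigma$. For
$y=\mu_0+u$ with $\mu_0\in\fM_0$ we obtain
\[
\dist_\Sigma^2(y,\fM_0)-\dist_\Sigma^2(y,\fM)\le\|X\check\beta\|_\Sigma^2
\le\frac{\|X\|^2}{K_1\delta^2}\|D_n(b)(u-X\check\beta)\|^2
\le\frac{K_2\|X\|^2}{K_1\delta^2}\dist_\Sigma^2(y,\fM).
\]
Neither the event nor the constant depends on the weighting matrix $\Sigma$. Hence
\eqref{eq:control} holds with $C(\alpha)=(n-k)K_2\|X\|^2/(qK_1\delta^2)$.
$\blacksquare$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:generic}:} The map
$\tilde X\mapsto D\tilde X$ is linear and onto, so we may again assume $k_F=0$.
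Openness follows because, for each $s$, the elements of $\mathcal P_p$ of norm one
form a compact set. Put $m_0=\lfloor p/2\rfloor$, so that $d_*(p)=p+m_0$ and
$d^*(p)=p+m_0+\lceil m_0/2\rceil$.

\textbf{Step 1: The set is nonempty if $n-k>d_*(p)$.} For $0\le s\le m_0$, let
$\mathcal Q_s$ be the set of polynomials of formal degree $p+s+1$ and ordinary
degree at most $m_0-s$. Up to scalars, the pairs
$(c,\beta)\in\mathcal Q_s\times(\C^k\setminus\{0\})$ depend on $m_0-s+k-1$ complex
parameters. For each pair, $D_n(c)X\beta=0$ imposes $n-p-s-1>m_0-s+k-1$
independent linear conditions on a complex $X$. By (F3) and (F4), the matrices
satisfying one of these equations lie in the zero set of a nonzero polynomial. So
some real matrix $X_1$ satisfies none of them.

Let $X_\eta=\operatorname{diag}(1,\eta,\ldots,\eta^{n-1})X_1$ for $\eta>0$. Then
$D_n(c)X_\eta\beta=0$ is equivalent to $D_n(c(\eta\,\cdot))X_1\beta=0$. A
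polynomial \eqref{eq:c} has at most $m_0-s$ zeros in the open unit disc. Hence, as
$\eta\to0$, every limit of normalized polynomials $c_\eta(\eta\,\cdot)$ with
$c_\eta\in\mathcal P_p$ and $s$ fixed lies in $\mathcal Q_s$. If Assumption
\ref{ass} failed for $X_\eta$ along a sequence $\eta\to0$, compactness would
contradict the choice of $X_1$.

\textbf{Step 2: Reduction of genericity to a dimension bound.} Let $n-k>d^*(p)$.
Fix $b_0$, $m$ and $s$, and put $d=p+s+1$. Up to scalars, the pairs $(c,\beta)$
with $c$ as in \eqref{eq:c} and $\beta\in\C^k\setminus\{0\}$ depend on
$(s+1)+2(m-s)+2(k-1)$ real parameters. The number $2(n-d)$ exceeds this by
\[
2(n-k-p-m)-(s+1)\ \ge\ 2\lceil m_0/2\rceil+2-(m_0+1)\ \ge\ 1 .
\]
By (F4), those pairs for which the subspace
$\{X\in\R^{n\times k}:D_n(c)X\beta=0\}$ has codimension $2(n-d)$ contribute only a
null set of designs. This includes all pairs in which $\beta$ is not a multiple of
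a real vector, since then $X\mapsto X\beta$ maps onto $\C^n$.

If $\beta$ is real, the codimension is the dimension of the sum of the row spaces
of $D_n(c)$ and $D_n(\bar c)$, where $\bar c$ has the conjugate coefficients. Let
$c_*=\gcd(c,\bar c)$, including common zeros at $\infty$, and let $d_0$ be its
formal degree. By (F1), the two row spaces intersect in dimension
$\max(0,n-2d+d_0)$. So their sum either has dimension $2(n-d)$, or has dimension
$n-d_0$ and equals the row space of $D_n(c_*)$. In the second case $X\beta$
belongs to the semialgebraic set
\[
W=\bigcup_c\ \R^n\cap S_n(c_*).
\]
The set of $(X,\beta)$ with $\beta\in\R^k$, $\|\beta\|=1$ and $X\beta\in W$ has
dimension at most $(k-1)+n(k-1)+\dim W$. This is less than $nk$ if
$\dim W\le n-k$. It thus suffices to prove that $\dim W\le d^*(p)+1$.

\textbf{Step 3: The dimension of $W$.} Group the zeros of $c_*/b_0$ by the value
$w=z+1/z\in\C\cup\{\infty\}$. The set of values that occur is closed under
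conjugation, so it is described by at most one real parameter per value. The
values $\pm2$ need no parameter. There are finitely many patterns of
multiplicities. By (F4), $\dim W$ is therefore at most $\deg b_0$ plus the largest
possible sum of contributions, where a value $w$ contributes the number of zeros
above it plus its parameter.

Let $\kappa(w)$ be the multiplicity of $w$ as a zero of $B$, viewed as having
formal degree $m$, so that $\sum_w\kappa(w)=m$. Let $\nu(w)$ be the number of
$j\in\{0,\ldots,s\}$ with $\zeta_j+\bar\zeta_j=w$. Then $\nu(w)\le\kappa(w)$,
except at $w_0=\zeta_0+\bar\zeta_0$, where $\nu(w_0)\le\kappa(w_0)+1$. There are
three cases.
\begin{itemize}
\item For $w=\pm2$ the contribution is $2\kappa+\nu$.
\item For $w\notin[-2,2]$ it is zero if $\kappa=0$, and at most $2\kappa+1$
otherwise.
\item For $w\in(-2,2)$, the two conjugate points above $w$ have multiplicities
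$\kappa+\nu_1$ and $\kappa+\nu_2$ in $c$, where $\nu_1+\nu_2=\nu$. In $\bar c$
these are interchanged. So each point has multiplicity at most
$\kappa+\lfloor\nu/2\rfloor$ in $c_*$. The contribution is zero if $\kappa=0$, and
at most $2\kappa+2\lfloor\nu/2\rfloor+1$ otherwise.
\end{itemize}
In every case the contribution is at most $7\kappa/2$ if $w\ne w_0$, and at most
$(7\kappa+3)/2$ if $w=w_0$. Hence
\[
\dim W\le p-2m+\lfloor(7m+3)/2\rfloor=p+m+\lceil m/2\rceil+1\le d^*(p)+1 .
\quad\blacksquare
\]

\section{Appendix: Auxiliary results and proof for Section \ref{sec:neg}}
\label{app:neg}

For $p<n$, let $\fD_p$ be the set of matrices $\Phi+\sigma^2I_n$ with $\sigma>0$,
where $\Phi$ is symmetric, nonnegative definite and Toeplitz, and $D_n(b)\Phi=0$
for some $b\in\mathcal B_p$. For such a matrix $\Sigma$ we have
$D_n(b)\Sigma D_n(b)'\preceq4^p\sigma^2I_{n-p}$, and hence
\begin{equation}\label{eq:nc}
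\|y\|_\Sigma\ge2^{-p}\sigma^{-1}\|D_n(b)y\| .
\end{equation}

\begin{lemma}\label{lem:transfer}
A test that is oracle consistent over $\fC_p$ is oracle consistent over $\fD_p$. A
test with size one over $\fD_p$ has size one over $\fC_p$.
\end{lemma}

\noindent\textbf{Proof:} We first show that for each $\Sigma\in\fD_p$ there is a
$\tilde\Sigma\in\fC_p$ with $\Sigma\preceq\tilde\Sigma\preceq K\Sigma$, where
$K=(4^pn)^n$. We may take $\sigma=1$. Let $s_j^2$ be the variance, under $\Sigma$,
of the error in predicting an observation from its $j$ predecessors. Then
$s_j^2\ge1$ for all $j$. Using $b$ as a prediction filter gives
$s_p^2\le\|b\|^2\le4^p$.

Let $\Sigma_p\in\fC_p$ be the Yule--Walker fit, which agrees with $\Sigma$ at lags
$0,\ldots,p$. The matrix $\Sigma_p^{-1}$ vanishes beyond its $p$-th off-diagonals,
so $\operatorname{tr}(\Sigma_p^{-1}\Sigma)=n$. Moreover,
\[
\det(\Sigma_p^{-1}\Sigma)=\prod_{j=p+1}^{n-1}s_j^2/s_p^2\ge4^{-pn}.
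\]
So the eigenvalues of $\Sigma_p^{-1}\Sigma$ lie in $[n/K,n]$, and we can take
$\tilde\Sigma=n\Sigma_p$.

Comparing densities gives $P_{\mu,\Sigma}\le K^{n/2}P_{\mu,\tilde\Sigma}$ and
$P_{\mu,\tilde\Sigma/K}\le K^{n/2}P_{\mu,\Sigma}$. Also
$\dist_{\tilde\Sigma}\ge K^{-1/2}\dist_\Sigma$. Both claims follow on integrating
$1-\varphi$. $\blacksquare$

\begin{lemma}\label{lem:flat}
Let $\Psi:\R^d\to\R^n$ be continuously differentiable with Jacobian $J$. Let
$\psi:\R^n\to[0,1]$ have Lipschitz constant $L$. Let $\theta,\xi_0,\xi_1$ be random
vectors on one probability space, where $\theta$ has a Lebesgue density. Then
\[
\limsup_{M\to\infty}\big|E\psi(M\Psi(\theta)+\xi_0)-E\psi(M\Psi(\theta)+\xi_1)\big|
\le E\min\{1,\,L\dist(\xi_0-\xi_1,\spn J(\theta))\}.
\]
\end{lemma}

\noindent\textbf{Proof:} Let $h=J(\theta)^+(\xi_0-\xi_1)$, using the
Moore--Penrose inverse. By the Lipschitz property it suffices to show that
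\[
E\psi(M\Psi(\theta)+J(\theta)h+\xi_1)-E\psi(M\Psi(\theta)+\xi_1)\to0 .
\]
Approximating $(h,\xi_1)$ by random vectors with finitely many values changes both
terms by an amount that is small uniformly in $M$. So it suffices to consider an
event on which $h$ and $\xi_1$ are constant. On this event $\theta$ has a
subprobability density $f$. By dominated convergence, the first term differs by
$o(1)$ from $\int\psi(M\Psi(\theta+h/M)+\xi_1)f(\theta)\,d\theta$. This integral
differs from the second term by at most $\|f(\cdot-h/M)-f\|_{L^1}\to0$.
$\blacksquare$

\medskip
Write $e(\omega)=v_n(e^{\iota\omega})$, and let $e^{(j)}$ be its $j$-th derivative.
For $\theta=(\nu,g,\gamma)\in\R^m\times(\R\times\C^m)\times\R^{k_F}$, put
\begin{equation}\label{eq:psi}
\Psi(\theta)=F\gamma+(p-2m)g_0v_n(-1)+\sum_{j=1}^m\re\big(g_je(\nu_j)\big).
\end{equation}
If $\nu$ and $\gamma$ are fixed and $g$ is standard normal, then
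$\Psi(\theta)\sim N(F\gamma,\Phi_\nu)$, where $\Phi_\nu$ is Toeplitz and
$D_n(a_\nu)\Phi_\nu=0$.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:bad}:} Let $g$, $\gamma$ and
$g_*\in\C$ be standard normal, and let $V$ be uniform on $[0,1]^m$, all
independent. For small $\eta>0$, put $\nu=\nu^*+\eta^2V$ and
$\theta_\eta=(\nu,g,\gamma)$. Let $\mathcal T_\eta$ be the range of the Jacobian of
$\Psi$ at $\theta_\eta$. Let $\mathcal T_0$ be the linear space of all $y\in\R^n$
with $\dist(y,\mathcal T_\eta)\to0$ as $\eta\to0$.

\textbf{Step 1: Almost surely, $\mathcal T_0\supseteq\R^n\cap S_n(c^-)$.} Each
$\mathcal T_\eta$ contains $\spn(F)$, and it contains $v_n(-1)$ if $p$ is odd. For
every $j$ it also contains $\re(g_je^{(1)}(\nu_j))$ and all $\re(\xi e(\nu_j))$,
$\xi\in\C$. If $m$ is odd, it follows that $\mathcal T_0$ contains
$\R^n\cap S_n(\Delta_{\omega_0})$ and $\re(g_me^{(1)}(\omega_0))$.

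If $l\ge1$, consider the pair $\nu_1\ne\nu_2$, both of which tend to $\omega_1$.
Divided differences at real nodes have real coefficients. Hence $\mathcal T_\eta$
contains
\[
\re(\xi e(\nu_1)),\qquad\re(\xi e[\nu_1,\nu_2]),\qquad
\re(g_1e[\nu_1,\nu_1,\nu_2]),\qquad\re(g_2e[\nu_1,\nu_2,\nu_2]).
\]
The last two vectors tend to $\re(g_1e^{(2)}(\omega_1))/2$ and
$\re(g_2e^{(2)}(\omega_1))/2$. Almost surely, $g_1$ and $g_2$ span $\C$ over $\R$.
So $\mathcal T_0$ contains $\re(\xi e^{(j)}(\omega_1))$ for $j=0,1,2$ and all
$\xi\in\C$. These vectors span $\R^n\cap S_n(\Delta_{\omega_1}^3)$. The other pairs
are treated in the same way, and the claim follows from (F2).

\textbf{Step 2: Imitating the signal by stationary noise.} We construct a centered
Gaussian vector $w_\eta$ with Toeplitz covariance matrix, depending only on $g_*$,
and a real random variable $\lambda$ not depending on $\eta$, such that
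\begin{equation}\label{eq:mimic}
\dist(w_\eta-\lambda x,\mathcal T_\eta)\to0\quad\text{almost surely},
\end{equation}
and such that $\lambda$ has a nondegenerate normal law given $(V,g,\gamma)$.

\emph{Case 1: $x\in S_n(c^-)$.} Take $w_\eta=0$ and $\lambda=\re g_*$, and use
Step 1.

\emph{Case 2: $x\notin S_n(c^-)$ and $m$ is odd.} Modulo $\R^n\cap S_n(c^-)$, we
have $x=\re(\xi e^{(1)}(\omega_0))$ for some $\xi\ne0$. Take
\[
w_\eta=\eta^{-1}\re\big(g_*e(\omega_0+\eta)\big),\qquad
\lambda=\im(g_*\bar g_m)/\im(\xi\bar g_m).
\]
Subtracting $\eta^{-1}\re(g_*e(\nu_m))\in\mathcal T_\eta$ from $w_\eta$ leaves a
vector that tends to $\re(g_*e^{(1)}(\omega_0))$. Since $g_*-\lambda\xi$ is a real
multiple of $g_m$, Step 1 gives \eqref{eq:mimic}.

\emph{Case 3: $x\notin S_n(c^-)$ and $m$ is even.} Let $D=D_n((z-1)^{k_F})$.
Modulo $\R^n\cap S_n(c^-)$, the vector $x$ equals a polynomial trend $x_0$ with
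$Dx_0=\xi v_{n-k_F}(1)$ for some real $\xi$. Take
\[
w_\eta=\xi\re\big(g_*(e^{\iota\eta}-1)^{-k_F}e(\eta)\big),\qquad\lambda=\re g_* .
\]
Then $D(w_\eta-\lambda x_0)\to0$. The kernel of $D$ is
$\spn(F)\subseteq\mathcal T_\eta$, so Step 1 again gives \eqref{eq:mimic}.

\textbf{Step 3: Comparison of null and alternative.} Let $\varphi$ be oracle
consistent over $\fC_p$, and hence over $\fD_p$. Let $\alpha$ be its size over
$\fD_p$ in Case 1, and its size over $\Call$ in the other cases. Fix
$\mu_0\in\fM_0$ and put
\[
\psi_\sigma(y)=E_{\mu_0+y,\,\sigma^2I_n}(1-\varphi).
\]
This function has Lipschitz constant $1/\sigma$. Conditioning on $(V,\gamma)$ shows
that $E\psi_\sigma(M\Psi(\theta_\eta)+w_\eta)$ is an average of acceptance
probabilities under the null hypothesis. It is therefore at least $1-\alpha$. By
Lemma \ref{lem:flat},
\begin{equation}\label{eq:compare}
1-\alpha\le E\min\{1,\sigma^{-1}\dist(w_\eta-\lambda x,\mathcal T_\eta)\}
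+\sup_{M>0}E\psi_\sigma(M\Psi(\theta_\eta)+\lambda x).
\end{equation}

We claim that the last term tends to zero as $\sigma\to0$, uniformly in small
$\eta$. First replace $\lambda$ by an independent standard normal variable
$\lambda'$. Given $(V,\gamma,\lambda')$, the expectation is then the acceptance
probability at
\[
\mu=\mu_0+MF\gamma+\lambda'x,\qquad\Sigma=M^2\Phi_\nu+\sigma^2I_n\in\fD_p .
\]
Since $D_n(a_{\nu^*})$ is injective on $\fM$, the maps $D_n(a_\nu)$ are uniformly
bounded below on $\fM$ for small $\eta$. As $x\notin\fM_0^{lin}$, inequality
\eqref{eq:nc} gives $\dist_\Sigma(\mu,\fM_0)\ge\kappa|\lambda'|/\sigma$, with a
constant $\kappa>0$ that does not depend on $M$, $\eta$, $\sigma$, $V$ or $\gamma$.
Oracle consistency and dominated convergence prove the claim for $\lambda'$. The
law of $(V,g,\gamma,\lambda)$ does not depend on $M$, $\eta$ or $\sigma$, and it is
absolutely continuous with respect to the law of $(V,g,\gamma,\lambda')$. Since
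$0\le\psi_\sigma\le1$, the claim follows for $\lambda$.

In \eqref{eq:compare}, let first $\eta\to0$, using \eqref{eq:mimic}, and then
$\sigma\to0$. This gives $\alpha=1$. In Case 1, Lemma \ref{lem:transfer} then gives
size one over $\fC_p$. $\blacksquare$

\section{Appendix: Proofs for Section \ref{sec:main}}\label{app:main}

\begin{lemma}\label{lem:rank}
Let $b_0$ be a real monic polynomial of degree less than $n$ with no zeros other
than $\pm1$, and let $\kappa_1,\ldots,\kappa_h$ be positive integers. Consider the
map
\[
(y_0,\xi,\omega)\mapsto y_0+\sum_{j=1}^h\sum_{i=0}^{\kappa_j-1}
\re\big(\xi_{ji}e^{(i)}(\omega_j)\big),\qquad y_0\in\R^n\cap S_n(b_0),\quad
\xi_{ji}\in\C .
\]
At distinct $\omega_1,\ldots,\omega_h\in(0,\pi)$ and almost every $\xi$, its
Jacobian has rank $\min\{n,\ \deg b_0+\sum_j(2\kappa_j+1)\}$.
\end{lemma}

\noindent\textbf{Proof:} Put $\xi_j=\xi_{j,\kappa_j-1}$. The complex span of the
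columns of the Jacobian is generated by $S_n(b_0)$, by the vectors
$e^{(i)}(\omega_j)$ and their conjugates for $i<\kappa_j$, and by the vectors
\[
\xi_j\,e^{(\kappa_j)}(\omega_j)+\bar\xi_j\,\overline{e^{(\kappa_j)}(\omega_j)} .
\]
The minors of the matrix of these generators are polynomials in the $\xi_j$ and
$\bar\xi_j$. Treat these as independent variables and substitute $(1,0)$ for each
pair $(\xi_j,\bar\xi_j)$. By (F2), the resulting matrix has the stated rank. So
some minor of that order is a nonzero polynomial, and it is nonzero at
$(\xi,\bar\xi)$ for almost every $\xi$. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:ar}:} The
statements about $p$-good designs follow from Theorem \ref{thm:good} and
Proposition \ref{prop:generic}. It remains to prove the negative statements.

\textbf{Step 1: The open sets.} Let $n-k>d_*(p)$. For Theorem \ref{thm:main},
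assume $n-k\le d^*(p)$ and take $c=c^+$. For Theorem \ref{thm:ar}, assume
$n-k<d_*(p)+l$ and take $c=c^-$. In both cases $k_F+p<\deg c<n$.

Let $x(\tau)$, with $\tau=(y_0,\xi,\omega)$, be the map of Lemma \ref{lem:rank} that
parameterizes $\R^n\cap S_n(c)$ as the $m-l$ frequencies appearing in $c$ vary. We
have
\[
\deg c^++m-l=k_F+d^*(p)+1,\qquad\deg c^-+m-l=k_F+d_*(p)+l .
\]
In both cases the relevant number is at least $n-\tilde k+1$. By the lemma there is
a $\tau^0$, with distinct frequencies in $(0,\pi)$, at which the Jacobian has rank
at least $n-\tilde k+1$ and $x(\tau^0)\notin S_n((z-1)^{k_F}a_{\nu^*})$.

Since $p+k\le n$, almost every choice of $x_2^0,\ldots,x_{\tilde k}^0\in\R^n$ has two
properties. First, these vectors and the range of the Jacobian span $\R^n$. Second,
these vectors, $x(\tau^0)$ and a basis of $S_n((z-1)^{k_F}a_{\nu^*})$ are linearly
independent. By the first property, the map
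\[
(\tau,\beta_2,\ldots,\beta_{\tilde k},x_2,\ldots,x_{\tilde k})\mapsto
\tilde X=\Big(x(\tau)-\sum_{j\ge2}\beta_jx_j,\ x_2,\ldots,x_{\tilde k}\Big)
\]
is a submersion at the point $\tau=\tau^0$, $\beta_j=0$, $x_j=x_j^0$. So the image
of each neighborhood of this point contains a nonempty open set. By the second
property, $D_n(a_{\nu^*})X$ has rank $k$ at this point, and hence near it.

Order the regressors so that the first column of $\tilde R$ is nonzero. Then
$x(\tau)=\tilde X(1,\beta_2,\ldots,\beta_{\tilde k})'$ lies outside $\fM_0^{lin}$
when the $\beta_j$ are small. Theorem \ref{thm:bad} thus applies throughout a
nonempty open set of designs.

\textbf{Step 2: The case $n-k\le d_*(p)$.} Since $\fC_p$ increases with $p$, we may
take $p$ minimal subject to this inequality. Then $p\le n-k$. Consider $\Psi$ from
\eqref{eq:psi}. By Lemma \ref{lem:rank}, its Jacobian $J$ has rank
$\min\{n,k_F+d_*(p)\}\ge n-\tilde k$ at some $\theta^0$ with distinct frequencies in
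$(0,\pi)$. At this point $\spn(F)\cap S_n(a_\nu)=\{0\}$ by (F2). Hence, for almost
every $\tilde X$, the conditions
\[
\spn J(\theta)+\fM=\R^n\qquad\text{and}\qquad\operatorname{rank}(D_n(a_\nu)X)=k
\]
hold at $\theta=\theta^0$. Fix such a design. By analyticity, both conditions hold
on an open set $\Theta$ whose complement is null.

The map $\Xi(\theta,\beta)=\Psi(\theta)+X\beta$ is a submersion on
$\Theta\times\R^k$, so its image $O$ is open. Let $\theta$, $\beta$ and $Z\in\R^n$ be
independent and standard normal. The law $Q$ of $\Xi$ is then equivalent to Lebesgue
measure restricted to $O$.

Let $\varphi$ be oracle consistent over $\fC_p$. Given $(\nu,\gamma,\beta)$, the
vector $\Xi+\sigma Z$ is normal with mean $F\gamma+X\beta$ and covariance matrix
$\Phi_\nu+\sigma^2I_n\in\fD_p$. This mean almost surely lies outside $\fM_0$. By
\eqref{eq:nc}, Lemma \ref{lem:transfer} and dominated convergence,
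$E\varphi(\Xi+\sigma Z)\to1$ as $\sigma\to0$. Since $Q$ has a density, the law of
$\Xi+\sigma Z$ converges to $Q$ in total variation. So $\varphi=1$ Lebesgue almost
everywhere on $O$.

Finally, let $\mu_0\in\fM_0$. Almost surely, $\mu_0+\Psi(\theta)$ lies in the open
set $O$. Therefore
\[
E\varphi(\mu_0+\Psi(\theta)+\sigma Z)\ge\Pr(\mu_0+\Psi(\theta)+\sigma Z\in O)\to1
\qquad\text{as }\sigma\to0 .
\]
The left side is an average of null rejection probabilities with covariance matrices
in $\fD_p$. Thus $\varphi$ has size one over $\fD_p$. By Lemma \ref{lem:transfer} it
has size one over $\fC_p$, and hence over $\Call$. $\blacksquare$

\end{document}
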